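# Learning from Zero Kernel Correlation: A Transition at Effective Time $T^{1/2}$ for SGD on Wide Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mausberg (2026) bounds the error of Gaussian-initialized, tail-averaged logistic SGD on a bias-free two-layer ReLU network over $\{-1,1\}^n$. At effective time $B=\eta mT\le 12$, with large width $m$ and step count $T$, the process learns a target $h$ under a marginal $D$ only if the label correlation $A_D(h)$ of the Gaussian ReLU features is at least of order $1/B$. We determine what remains of this statement at polynomial effective time $B=T^\beta$, for widths $m\ge nT^{16}$ and any fixed error level $0<\varepsilon<1/4$. For $0<\beta<1/2$, the least correlation of a learned pair $(h,D)$ is $T^{-(1+\beta)/2+o(1)}$. For $1/2<\beta<1$ and large $T$, it is exactly zero. In the second range we construct a pair whose labels are uncorrelated with every ReLU neuron, so that $h$ and $-h$ have the same population loss at every parameter value. SGD nevertheless learns each of them to error $\varepsilon$, through a bias created by its own noise. We also show that correlation $e^{-\Omega(B)}$ can suffice when $B$ is large and $T\ge e^B$. All results concern one marginal at a time, and the examples depend on $B$ and $T$.

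**Keywords:** Stochastic gradient descent; kernel correlation; constant step size bias; tail averaging; ReLU networks.

## 1. Introduction

Mausberg (2026) studies the two-layer case of the training procedure in Open Question 1 of Feldman et al. (2026). A bias-free ReLU network of width $m$ starts from Gaussian weights and takes $T$ single-example logistic steps of size $\eta$. It then predicts with the sign of its average score over the second half of training. Let $B=\eta mT$, and let $A_D(h)$ be the root mean square correlation of the labels with a Gaussian ReLU neuron. Theorem 1 of that paper states that, for $B\le12$, $m\ge576n$ and $T\ge2B$, the expected error satisfies

$$
\mathcal E(h,D)\ \ge\ \frac12-O\Big(\frac nm\Big)-\frac{27B}{\sqrt T}-9B\,A_D(h). \tag{1}
$$

The margin theorem and the parity bound of that paper are deduced from (1). Larger effective time is left open there, and the condition that $T$ be large relative to $B^2$ is offered only as a sufficient one.

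Our main result shows that $T\approx B^2$ is a real transition. Let $B=T^\beta$ with $1/2<\beta<1$. For every $\varepsilon>0$ and all large $T$, Theorem 1 constructs a target and a marginal such that

$$
\mathbb E_{x\sim D}\,h(x)\operatorname{ReLU}(\langle w,x\rangle)=0\qquad\text{for every }w\in\mathbb R^n, \tag{2}
$$

and yet $\mathcal E(h,D)\le\varepsilon$ at every width $m\ge nT^{16}$.

Condition (2) removes the labels from the training objective. Since $\log(1+e^{-yz})=\log(2\cosh(z/2))-yz/2$ for $y=\pm1$, every bias-free two-layer ReLU network $f$ has population loss $\mathbb E_D\log(2\cosh(f(x)/2))$. No such network improves on $f=0$, and a procedure that sees only this objective has average error $1/2$ over the targets $h$ and $-h$. Single-example SGD learns both.

Below the transition some correlation is needed, but much less than (1) suggests. For all $B\ge1$ and $m\ge nT^2$, Theorem 2 gives

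$$
\mathcal E(h,D)\ \ge\ \frac14-T^{o(1)}\Big(\frac B{\sqrt T}+\sqrt{BT}\,A_D(h)\Big)
$$

for every target and marginal. Theorem 3 matches this bound: for $0<\beta<1/2$, a pair with correlation $O(\sqrt{\log T/(BT)})$ is learned at large width. These results determine the exponent of the least learnable correlation for every $\beta\in(0,1)$ other than $1/2$, at every error level below $1/4$ (Corollary 4). This is the error range used by Feldman et al.

Two limits on extending (1) to all $B$ follow.

- The term $B/\sqrt T$ cannot be replaced by a constant multiple of $B^{1-\iota}/\sqrt T$ or of $B/T^{1/2+\iota}$ for any $\iota>0$, whatever coefficient is put on $A_D(h)$.
- If the additive terms vanish as $T$ and $m/n$ grow at fixed $B$, then a coefficient of $A_D(h)$ that depends only on $B$ must be at least $e^{\Omega(B)}$.

### 1.1. Related work

**The prescribed process.** The closest work is Mausberg (2026). We take from it the comparison with frozen features and the odd recurrence obtained by deleting the labels from the population update. Its anti-concentration estimate comes from the initialization alone and requires bounded $B$. Ours also draws on the sampling noise. Chen et al. (2026) answer the question of Feldman et al. negatively with networks of growing depth, and Barzilai (2026) gives a separation for a two-stage algorithm on a two-layer network. Those results concern distribution-free learning and dimension complexity. They do not address the correlation bound for the process studied here.

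**Learning without an edge.** Malach et al. (2021) give conditions under which the success of gradient descent implies an edge for the tangent kernel. They also construct differentiable models for which the implication fails. Abbe and Sandon (2020) and Abbe et al. (2021) show that small-batch SGD on specially built networks can simulate general learning algorithms. In Theorem 1 the architecture and initialization are standard, and only the data are designed. We balance many points near a hyperplane against a few distant ones, a device familiar from lower bounds for convex surrogates (Long and Servedio, 2010; Ben-David et al., 2012). We also use the fact that the odd part of a bias-free two-layer ReLU network is linear (Basri et al., 2019).

**Bias and fluctuations of averaged SGD.** The linearization of averaged SGD goes back to Polyak and Juditsky (1992); see Sheshukova et al. (2025) for quantitative Gaussian approximations. For strongly convex objectives and constant step size $\gamma$, Dieuleveut et al. (2020) obtain a bias of order $\gamma$ and fluctuations of order $T^{-1/2}$. The balance $\gamma\approx T^{-1/2}$ is therefore a known scale, but neither side of our transition follows from that theory. Its first-order bias is proportional to the third derivative of the objective at the minimizer, which vanishes under (2). We recover a bias of nearly first order from directions that have not converged. Its constants also depend on the conditioning of the problem, whereas Theorem 2 is uniform over all dimensions and marginals.

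## 2. The process and the theorems

Let $X_n=\{-1,1\}^n$ and $g(y,z)=y/(1+e^{yz})$. The network is $f_t(x)=a_t^\top\operatorname{ReLU}(W_tx)$. Its initial entries are independent, with $(W_0)_{ji}\sim N(0,1/n)$ and $(a_0)_j\sim N(0,1/m)$. At each step $0\le t<T$ a fresh point $x_t\sim D$ is drawn. With $g_t=g(h(x_t),f_t(x_t))$, the update is

$$
a_{t+1}=a_t+\eta g_t\operatorname{ReLU}(W_tx_t),\qquad
W_{t+1}=W_t+\eta g_t\big(a_t\odot\mathbf 1\{W_tx_t>0\}\big)x_t^\top .
$$

Put $I_T=\{\lceil T/2\rceil,\dots,T\}$, $N=|I_T|\ge T/2$, and $F=N^{-1}\sum_{t\in I_T}f_t$. The risk $\mathcal E(h,D)$ is the probability that $\operatorname{sign}F(x)\ne h(x)$, over the initialization, the samples and an independent $x\sim D$. Our results hold for any convention for $\operatorname{sign}0$. Define

$$
\gamma=\eta m,\qquad B=\gamma T,\qquad
A_D(h)^2=\mathbb E_{w\sim N(0,I_n/n)}\big(\mathbb E_Dh(x)\operatorname{ReLU}(\langle w,x\rangle)\big)^2 .
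$$

Given $B$, $T$ and $m$, the step size is always $\eta=B/(mT)$.

**Theorem 1 (Learning at zero correlation)** *Fix $0<\varepsilon<1$ and $1/2<\beta<1$. For all sufficiently large $T$ and $B=T^\beta$, there are $n\le B$, a target $h:X_n\to\{-1,1\}$ and a marginal $D$ satisfying (2), and hence $A_D(h)=0$, such that*

$$
\mathcal E(h,D)\le\varepsilon\quad\text{and}\quad\mathcal E(-h,D)\le\varepsilon\qquad\text{for every }m\ge nT^{16}.
$$

**Theorem 2 (A risk bound at growing effective time)** *There is an absolute constant $C$ such that, for $T\ge2$, $B\ge1$, $m\ge nT^2$, and every target and marginal on $X_n$,*

$$
\mathcal E(h,D)\ \ge\ \frac14-e^{C\sqrt{\log T}}\Big(\frac B{\sqrt T}+\sqrt{BT}\,A_D(h)\Big).
$$

**Theorem 3 (Learning at small correlation)** *Fix $0<\varepsilon<1$. There are constants $c,C>0$, depending only on $\varepsilon$, with the following property. In each case below there are $n\le B$ and a pair $(h,D)$ on $X_n$ that has the stated correlation and satisfies $\mathcal E(h,D)\le\varepsilon$ for every $m\ge nT^{16}$.*

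1. *For fixed $0<\beta<1/2$, large $T$ and $B=T^\beta$: $\;A_D(h)\le C\sqrt{\log T/(BT)}$.*
2. *For $B\ge C$ and $T\ge e^B$: $\;A_D(h)\le e^{-cB}$.*

Let $A^*_\varepsilon(B,T)$ be the infimum of $A_D(h)$ over all $n$, all $m\ge nT^{16}$, and all pairs on $X_n$ with $\mathcal E(h,D)\le\varepsilon$.

**Corollary 4 (The transition)** *Fix $0<\varepsilon<1/4$ and $\beta$. As $T\to\infty$,*

$$
A^*_\varepsilon(T^\beta,T)=
\begin{cases}
T^{-(1+\beta)/2+o(1)}, & 0<\beta<1/2,\\
0\ \text{ for all large }T, & 1/2<\beta<1 .
\end{cases}
$$

## 3. Proof outline

At the stated widths the network is close to logistic SGD on fixed features. The label enters through

$$
g(y,z)=\tfrac y2-\varphi(z),\qquad \varphi(z)=\tfrac12\tanh(z/2).
$$

Under (2) the term $y/2$ contributes nothing to the mean update. The label is still present in the second moment, since $g^2=\frac14-y\varphi+\varphi^2$, but only at points whose score is nonzero.

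The marginal in Theorem 1 puts almost all its mass on a few *anchor* points. The rest lies on a *cloud* of many four-point groups, whose label correlation cancels that of the anchors exactly. Each group has a constant mode and two slope modes of its own. When the squared normalized diameter of a group is of order $\rho$, the slope modes have kernel variance of order $\rho$. The constant mode has variance of order $\rho^{3/2}$, because of the kink of ReLU. We choose the number of groups so that the slopes reach equilibrium while the constant modes stay near their random initial values.

In each group, the side misclassified by the constant mode receives larger updates, so its slope fluctuates more. By the curvature of $\varphi$, these fluctuations weaken the mean pull of the group toward its labels. The effect has the same sign for both signs of the constant mode, so it survives averaging over the groups. The balance tips toward the anchors by an amount of order $\gamma\rho^{5/2}$. If $\gamma$ is polynomially larger than $T^{-1/2}$ and $\rho$ is a small negative power of $T$, this exceeds the noise in the tail average.

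For Theorem 2, we split off a Gaussian part of the initialization with covariance $\gamma I$ and treat it as additional noise. Conditionally on the remainder, the tail score is a label-free score plus an approximately Gaussian term. A deterministic inequality compares every error with the standard deviation of that term, which removes all dependence on the spectrum. The label-free score is wrong or zero at least half the time. The Gaussian term then points the wrong way with probability about $1/2$, which gives the constant $1/4$.

For Theorem 3, we unbalance a fixed zero-correlation configuration by a mass $\alpha$, along a direction whose kernel eigenvalue is of order $1/n$. The correlation is $O(\alpha/\sqrt n)$, while the learned scores have order $\alpha$.

## 4. Scope

The examples are learned under one marginal each. They limit extensions of (1), but they do not refute a margin or dimension bound whose premise is success under every marginal. They lie in the kernel regime, and their learned scores are small: they exploit the fact that the classifier uses only the sign of an average. The exponent $16$ in the width is not optimized.

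Three questions remain open. We do not resolve $\beta=1/2$. We do not know whether $1/4$ in Theorem 2 can be replaced by $1/2-o(1)$. We also do not prove a risk bound matching the exponential rate in part 2 of Theorem 3. Unlike the main results of Mausberg (2026), our proofs have not been formalized.

## Appendix A. Score comparisons and a drift lemma

We write $\mathbb E_t$ for expectation given the history up to time $t$, $\Delta$ for the increment from $t$ to $t+1$, and $\|\cdot\|_D$ for the $L^2(D)$ norm. Symbols introduced in a later appendix are local to it. The function $\varphi$ is odd and satisfies

$$
\varphi'=\tfrac14-\varphi^2,\quad \varphi''=-\tfrac12\varphi+2\varphi^3,\quad
\varphi(z)=\tfrac z4+O(|z|^3),\quad|\varphi''(z)|\le\min\{1,|z|\}. \tag{3}
$$

We use the inequality of Freedman (1975) in the following form. Let a martingale start at zero and have increments bounded by $b$. The probability that its absolute value ever exceeds $\sqrt{2Vy}+by$ while its predictable variance is at most $V$ is at most $2e^{-y}$.

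Let $\psi(x)=m^{-1/2}\operatorname{ReLU}(W_0x)$, and define

$$
u_0=\sqrt m\,a_0,\qquad u_{t+1}=u_t+\gamma\,g\big(h(x_t),\langle u_t,\psi(x_t)\rangle\big)\psi(x_t). \tag{4}
$$

For $\gamma\le1$ and features of norm at most one, each step of (4) is a nonexpansive map of $u_t$. Let $\mathcal G$ be the event that $7/16\le\|\psi(x)\|^2\le9/16$ on all of $X_n$. Lemma 8 of Mausberg (2026) states that

$$
\Pr(\mathcal G^c)\le2^{n+1}e^{-m/16384},\qquad \Pr(\|a_0\|>2)\le e^{-m/2}.
$$

Both probabilities are $O(1/T)$ when $m\ge nT^2$. The next lemma repeats the argument of Lemma 9 of that paper while keeping track of $B$.

**Lemma 5 (Frozen features)** *Suppose $B\ge1$, $\gamma\le1$ and $m\ge4B^2n$. On $\mathcal G\cap\{\|a_0\|\le2\}$, every history satisfies $|f_t(x)-\langle u_t,\psi(x)\rangle|\le24B^2n/m$ for all $t\le T$ and $x\in X_n$.*

**Proof** Let $\bar a=\max_{t\le T}\|a_t\|$. Summing the updates gives $\|W_t-W_0\|_F\le B\sqrt n\,\bar a/m$, and then $\bar a\le2+B/\sqrt m+B^2n\bar a/m^2$. Hence $\bar a\le4$.

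The normalized features therefore move by at most $e_*=4Bn/m^{3/2}$, and $f_t(x)$ is within $r_*=16Bn/m$ of $\langle\sqrt m\,a_t,\psi(x)\rangle$. One update of $\sqrt m\,a_t$ differs from a step of (4) by at most $\gamma(r_*/4+e_*)$. By nonexpansivity, the total score error is at most $r_*+B(r_*/4+e_*)\le24B^2n/m$. ∎

By Cho and Saul (2009), the mean of $\langle\psi(x),\psi(x')\rangle$ is

$$
K(x,x')=\frac t4+\kappa(t),\qquad t=\frac{\langle x,x'\rangle}n,\qquad
\kappa(t)=\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}. \tag{5}
$$

The two terms come from the two terms of $\operatorname{ReLU}(z)=z/2+|z|/2$. The *kernel process* on the support $S$ of $D$ is

$$
f_0\sim N(0,K),\qquad f_{t+1}=f_t+\gamma\,g(h(x_t),f_t(x_t))\,K(x_t,\cdot).
$$

It is the score process of (4) for any features with Gram matrix $K$ and a standard Gaussian initial vector.

**Lemma 6 (The kernel process)** *Suppose $|S|\le T$, $1\le B\le T$ and $m\ge nT^{16}$. The network and the kernel process can be coupled so that, with probability $1-O(1/T)$, their tail scores differ by at most $1/T$ on $S$.*

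**Proof** We may assume $T$ is large. The Gram matrix $\hat K$ of $\psi$ on $S$ satisfies $\mathbb E\|\hat K-K\|_F^2\le2|S|^2/m$. With probability $1-O(1/T)$, therefore,

$$
\|\hat K^{1/2}-K^{1/2}\|_{\rm op}\le\|\hat K-K\|_{\rm op}^{1/2}\le T^{-13/4}.
$$

Realize the scores of (4) and of the kernel process using the columns of $\hat K^{1/2}$ and $K^{1/2}$ as features. Give them the same samples and the same standard Gaussian initial vector in $\mathbb R^S$. With probability $1-O(1/T)$, the event $\mathcal G$ holds and all iterates have norm at most $2T$. On that ball the two step maps differ by $O(\gamma T^{-9/4})$. By nonexpansivity the scores differ by $O(T^{-5/4})$. Now apply Lemma 5. ∎

The following is a standard exponential-moment argument in the style of Hajek (1982).

**Lemma 7 (Restoring drift)** *Let $X_t$ be an adapted process in a Euclidean space and $\tau$ a stopping time. Let $0<\theta\le1$, $\nu>0$, $\nu'\ge0$ and $T\ge2$. Suppose that for $t_0\le t<\tau$,*

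$$
\|\Delta X\|(\|X_t\|+\|\Delta X\|)\le\nu,\quad
\mathbb E_t\|\Delta X\|^2\le\theta\nu,\quad
\langle X_t,\mathbb E_t\Delta X\rangle\le-\theta(\|X_t\|^2-\nu').
$$

*Then, with probability at least $1-T^{-5}$, for all $t_0\le t\le\min\{\tau,T\}$,*

$$
\|X_t\|^2\le e^{-\theta(t-t_0)}\|X_{t_0}\|^2+2\nu'+O(\nu\log T).
$$

**Proof** Put $U_t=\|X_t\|^2$. Before $\tau$ we have $|\Delta U|\le2\nu$ and

$$
\mathbb E_t\Delta U\le-2\theta U_t+\theta(2\nu'+\nu),\qquad
\mathbb E_t(\Delta U)^2\le8\theta\nu U_t+2\theta\nu^2 .
$$

Use $e^y\le1+y+y^2$ for $|y|\le1$. For every $0\le\lambda\le1/(8\nu)$, this gives

$$
\mathbb E_te^{\lambda U_{t+1}}\le\exp\big(\lambda(1-\theta)U_t+2\lambda\theta(\nu+\nu')\big)\quad\text{on }\{\tau>t\}.
$$

Iterating backward, with $\lambda$ multiplied by $1-\theta$ at each step, yields

$$
\mathbb E_{t_0}\big[e^{\lambda U_t}\mathbf 1\{\tau\ge t\}\big]\le\exp\big(\lambda(1-\theta)^{t-t_0}U_{t_0}+2\lambda(\nu+\nu')\big).
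$$

Take $\lambda=1/(8\nu)$, and apply Markov's inequality and a union bound over $t$. ∎

Both constructions use one base configuration. Choose a multiple $k$ of $4$ such that

$$
p:=\frac2{k+2}\le\frac\varepsilon2 .
$$

Let $q_0\in X_k$ be the all-ones vector. Let $q_1,\dots,q_k$ be the cyclic shifts of the vector with $k/2-1$ entries $+1$ followed by $k/2+1$ entries $-1$.

**Lemma 8 (Linear relations)** *Up to scaling, the only linear relation among $q_0,\dots,q_k$ is*

$$
2q_0+q_1+\dots+q_k=0. \tag{6}
$$

*Moreover, let $x_1,x_2,\dots$ be pairwise nonparallel cube points. The null vectors of $K$ on $\{\pm x_i\}$ are exactly the odd functions $c$ with $\sum_ic(x_i)x_i=0$.*

**Proof** The circulant matrix with rows $q_1,\dots,q_k$ has eigenvalues $-2$ and $2(1-\omega^{k/2-1})/(1-\omega)$, where $\omega\ne1$ ranges over the $k$-th roots of unity. None vanishes, because $\gcd(k/2-1,k)=1$. Its column sums give (6).

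For the second claim, a null vector is a linear relation among the functions $w\mapsto\operatorname{ReLU}(\pm\langle w,x_i\rangle)$. The even and odd parts of such a relation vanish separately. The functions $|\langle w,x_i\rangle|$ are linearly independent, since only the $i$-th is nondifferentiable at a generic point of $x_i^\perp$. So the even part vanishes exactly when $c$ is odd. The odd part is then $\langle w,\sum_ic(x_i)x_i\rangle$. ∎

## Appendix B. Proof of the zero-correlation theorem

Constants in this appendix may depend on $\varepsilon$ and $\beta$. The notation $\tilde O$ also hides a fixed power of $\log T$.

### B.1. The construction

Put $\iota=\min\{1-\beta,\beta-1/2\}/10$. Choose a power of two $L\asymp BT^{-\iota}/\log^2T$, and let $r_0,\dots,r_M$ be the rows of an $L\times L$ Hadamard matrix, where $M=L-1$. Choose an integer $R$ so that $n=kR+L$ satisfies $\rho:=L/n\asymp T^{-\iota}$. For large $T$ we have $n\le B$ and

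$$
\frac{\gamma\rho}M\asymp\frac{\log^2T}T,\qquad
\frac1M\le T^{-1/2}=O(\gamma\rho^{10}),\qquad \gamma=O(\rho^{10}). \tag{7}
$$

Write $q^{(R)}$ for $R$ concatenated copies of $q$. The support of $D$ has two parts.

- The **anchors** are $\pm(q_i^{(R)},(-1)^ir_0)$ for $1\le i\le k$, with labels $\pm1$ respectively. They share mass $1-p$ equally.
- The **cloud** consists of $x_{j\sigma s}=(\sigma q_0^{(R)},s\,r_j)$ for $1\le j\le M$ and $\sigma,s\in\{-1,1\}$, with label $\sigma$. These points share mass $p$ equally. The four points with index $j$ form *group* $j$.

Define $h$ arbitrarily elsewhere. The marginal is invariant under negation, and $h$ is odd on its support. Also $\mathbb E_Dh(x)x=0$, by (6) and because $k$ is even. Writing $\operatorname{ReLU}(z)=(z+|z|)/2$ now proves (2).

By (5) and the evenness of $\kappa$,

$$
K(x_{j\sigma s},x_{j'\sigma's'})=\frac{1-\rho}4\sigma\sigma'+\kappa(1-\rho)
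+\mathbf 1\{j=j'\}\big(\lambda_0+\lambda_1ss'+\lambda_2\sigma\sigma'ss'\big), \tag{8}
$$

where

$$
\lambda_0=\frac{\kappa(1)+\kappa(1-2\rho)}2-\kappa(1-\rho),\qquad
\lambda_1=\frac\rho4,\qquad\lambda_2=\frac{\kappa(1)-\kappa(1-2\rho)}2 .
$$

Since $\kappa'(t)=\arcsin(t)/(2\pi)$ and $\kappa''(t)=(1-t^2)^{-1/2}/(2\pi)$, we have $\lambda_1,\lambda_2\asymp\rho$ and $\lambda_0\asymp\rho^{3/2}$.

The kernel between an anchor and $x_{j\sigma s}$ does not depend on $j$ or $s$. Deleting the last term of (8) therefore leaves a matrix $K^c$ on $2k+2$ *core* points: the anchors, and one point for each value of $\sigma$. The deleted term sums to zero against the labels. By (2), the vector of masses times labels is thus a null vector of $K^c$.

As $\rho\to0$, the matrix $K^c$ tends to the kernel matrix of $\{\pm q_0,\dots,\pm q_k\}$, which has a one-dimensional null space by Lemma 8. For large $T$, the other $2k+1$ eigenvalues of $K^c$ are therefore bounded below by a positive constant. Hence $K^c$ is the Gram matrix of features $\psi^c$ in $\mathbb R^{2k+1}$ of norm at most one, with the following property:

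$$
V\mapsto v=\langle V,\psi^c\rangle\text{ is a bijection onto the core functions with }\mathbb E_Dhv=0,\text{ and }\|V\|\asymp\|v\|_D. \tag{9}
$$

From now on $f_t$ is the kernel process. By (8), it can be realized with $v_t=\langle V_t,\psi^c\rangle$ as

$$
f_t=v_t\ \text{ on anchors},\qquad
f_t(x_{j\sigma s})=v_t(\sigma)+\xi_j(t)+s\,y_j(t)+\sigma s\,z_j(t).
$$

The initial variables are independent centered Gaussians. The vector $V_0$ is standard, and $\xi_j(0),y_j(0),z_j(0)$ have variances $\lambda_0,\lambda_1,\lambda_2$. Every step has $\Delta V=\gamma g_t\psi^c(x_t)$. The variables of group $j$ change only when some $x_{j\sigma s}$ is drawn, and then

$$
\Delta\xi_j=\gamma\lambda_0g_t,\qquad\Delta y_j=\gamma\lambda_1s\,g_t,\qquad\Delta z_j=\gamma\lambda_2\sigma s\,g_t. \tag{10}
$$

A bar denotes an average over $j$, and $\mathbb E^j$ denotes the average over the four points of group $j$. Put $\zeta_j=\xi_j(0)$ and $d_t=\max_j(|y_j(t)|+|z_j(t)|)$. For a suitable constant $R_0$, with probability at least $1-\varepsilon/4-o(1)$,

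$$
\|V_0\|\le R_0,\quad d_0=\tilde O(\rho^{1/2}),\quad\max_j|\zeta_j|=\tilde O(\rho^{3/4}),\quad
\overline{\zeta^2}\asymp\rho^{3/2},\quad|\bar\zeta|+|\overline{\zeta^3}|=\tilde O(M^{-1/2}). \tag{11}
$$

We condition on such an initialization.

Finally, we recenter the constant modes. Let $\alpha_t$ be the unique solution of $\sum_j\varphi(\xi_j(t)-\alpha_t)=0$, and put

$$
c_j=\xi_j-\alpha_t,\qquad\tilde v_t=v_t+\alpha_t\mathbf 1_{\rm cloud}.
$$

Then $\overline{\varphi(c)}=0$, $|\alpha_t|\le\max_j|\xi_j|$, and $\mathbb E_Dh\tilde v_t=0$. Let $X_t$ be the vector that represents $\tilde v_t$ in (9). We have $\partial\alpha/\partial\xi_j=\varphi'(c_j)/\sum_i\varphi'(c_i)$, and at most one group moves per step. So, as long as all $|\xi_j|\le1$,

$$
|\Delta\alpha|=O(\gamma\lambda_0/M). \tag{12}
$$

### B.2. The sizes of the modes

**Lemma 9 (Fast and slow modes)** *With probability $1-o(1)$, for all $j$ and all $T/4\le t\le T$,*

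$$
d_t=\tilde O(\sqrt{\rho\gamma}),\qquad\|X_t\|=\tilde O(\sqrt\gamma),\qquad
\xi_j(t)=\zeta_j+\tilde O(\rho^{5/4}),\qquad\alpha_t=\tilde O(\rho^2).
$$

**Proof** Let $\tau$ be the first time at which $\max_x|f_t(x)|>R_0+1$ or $\max_j|\xi_j|>\sqrt\rho$. Each estimate below holds with probability $1-o(1)$ for $t\le\min\{\tau,T\}$. When proving one, we also stop at the first failure of those before it.

*The slopes.* Fix $j$. On group $j$ write $f_t=f^\circ_\sigma+s\,e_\sigma$, where $e_\sigma=y_j+\sigma z_j$. Put $Z=(y_j/\sqrt{\lambda_1},z_j/\sqrt{\lambda_2})$. Before $\tau$ we have $\|Z\|=O(\rho^{-1/2})$. The increment of $Z$ has norm $O(\gamma\sqrt\rho)$ and is nonzero with probability $p/M$. The label term averages to zero over $s$, so

$$
\langle Z,\mathbb E_t\Delta Z\rangle
=-\frac{p\gamma}{4M}\sum_\sigma e_\sigma\big(\varphi(f^\circ_\sigma+e_\sigma)-\varphi(f^\circ_\sigma-e_\sigma)\big)
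\le-\Omega\Big(\frac{\gamma\rho}M\Big)\|Z\|^2 .
$$

Here we used that $\varphi'$ is bounded below on bounded intervals. Apply Lemma 7 with $\theta\asymp\log^2T/T$, $\nu\asymp\gamma$ and $\nu'=0$, and take a union bound over $j$. This gives $d_t=\tilde O(\sqrt\rho)$ throughout, and $d_t=\tilde O(\sqrt{\rho\gamma})$ for $t\ge T/8$.

*The core.* Before $\tau$ we have $\|X_t\|=O(1)$ and $\|\Delta X\|=O(\gamma)$. By (12) and $\mathbb E_Dh\tilde v_t=0$,

$$
\langle X_t,\mathbb E_t\Delta X\rangle=-\gamma\,\mathbb E_D[\varphi(f_t)\tilde v_t]+O(\gamma\|X_t\|/M).
$$

By (9) and boundedness of the scores,

$$
\mathbb E_D\big[(\varphi(f_t)-\varphi(f_t-\tilde v_t))\tilde v_t\big]\ge\Omega(\|X_t\|^2).
$$

The function $f_t-\tilde v_t$ is zero on the anchors and equals $c_j+s(y_j+\sigma z_j)$ on the cloud. For each $\sigma$, Taylor's theorem, (3) and $\overline{\varphi(c)}=0$ give

$$
\frac1{2M}\sum_{j,s}\varphi\big(c_j+s(y_j+\sigma z_j)\big)=O\big((\sqrt\rho+d_t)\,d_t^2\big). \tag{13}
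$$

So Lemma 7 applies with $\theta,\nu\asymp\gamma$. We may take $\nu'=\tilde O(\rho^3)$ from time $0$, and $\nu'=O(\gamma)$ from time $\lceil T/8\rceil$. Therefore

$$
\|X_t\|\le e^{-\Omega(\gamma t)}(R_0+o(1))+\tilde O(\rho^{3/2}) \tag{14}
$$

throughout, and $\|X_t\|=\tilde O(\sqrt\gamma)$ for $t\ge T/4$.

*The constant modes.* By (10),

$$
\mathbb E_t\Delta\xi_j=-\frac{p\gamma\lambda_0}M\,\mathbb E^j\varphi(f_t).
$$

Freedman's inequality bounds the martingale part of every $\xi_j$ by $\tilde O(\gamma\lambda_0\sqrt{T/M})=\tilde O(\sqrt\gamma)$. By (7) and (14),

$$
\frac{\gamma\lambda_0T}M=\tilde O(\rho^{1/2}),\qquad\frac{\gamma\lambda_0}M\sum_t\|X_t\|=\tilde O(\rho^2).
$$

Since $\varphi$ is odd and $\frac14$-Lipschitz, $|\varphi(f^\circ+e)+\varphi(f^\circ-e)|\le|f^\circ|/2$. Hence $|\mathbb E^j\varphi(f_t)|\le|c_j|+\|X_t\|$. Let $\Xi$ be the maximum of $|\xi_j(t)|$ over all $j$ and the times considered. We obtain

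$$
|\xi_j(t)-\zeta_j|\le\tilde O(\rho^{1/2})\,\Xi+\tilde O(\rho^2).
$$

With (11), this gives $\Xi=\tilde O(\rho^{3/4})$, and then $\xi_j(t)-\zeta_j=\tilde O(\rho^{5/4})$.

By (13), the average of $\varphi(f_t)$ over the whole cloud is at most $\|X_t\|+\tilde O(\rho^{3/2})$ in absolute value. The same summation, with (11), gives $\bar\xi=\tilde O(\rho^2)$. Since $\overline{\varphi(c)}=0$, (3) gives $\alpha_t=\bar\xi+O(\Xi^3)=\tilde O(\rho^2)$.

At time $\min\{\tau,T\}$ these estimates give $\max_x|f_t(x)|\le R_0+o(1)$ and $\max_j|\xi_j|=o(\sqrt\rho)$. Hence $\tau>T$. ∎

The martingales below are stopped at the first failure of the bounds in Lemma 9.

### B.3. The bias

Define

$$
Y_t=\overline{\xi yz},\qquad\Lambda=\lambda_0+\lambda_1+\lambda_2,\qquad
Y_*=\frac{\gamma\lambda_1\lambda_2\overline{\zeta^2}}\Lambda\asymp\gamma\rho^{5/2}.
$$

**Lemma 10 (A third moment created by the noise)** *With probability $1-o(1)$, $Y_t=-Y_*+\tilde O(\gamma\rho^3)$ for all $t\in I_T$.*

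**Proof** Let $t\ge T/4$, fix a group, and drop its index. When one of its points is drawn, (10) gives

$$
\Delta(\xi yz)=\gamma g\big(\lambda_0yz+\lambda_1s\,\xi z+\lambda_2\sigma s\,\xi y\big)
+\gamma^2g^2\lambda_1\lambda_2\sigma\xi+\tilde O(\gamma^{5/2}).
$$

On this group $f_t=c+\tilde O(\sqrt\gamma)=\xi+\tilde O(\rho^2)$. Between these scores, $\varphi'=\frac14+\tilde O(\rho^{3/2})$. Using $g=\sigma/2-\varphi(f_t)$ and $\sigma g^2=\sigma/4-\varphi(f_t)+\sigma\varphi(f_t)^2$, we find

$$
\begin{aligned}
\mathbb E^j[g]&=-\xi/4+\tilde O(\rho^2), &\qquad \mathbb E^j[sg]&=-y/4+\tilde O(\rho^2\sqrt\gamma),\\
\mathbb E^j[\sigma g^2]&=-\xi/4+\tilde O(\rho^2), & \mathbb E^j[\sigma sg]&=-z/4+\tilde O(\rho^2\sqrt\gamma).
\end{aligned}
$$

The formula for $\mathbb E^j[\sigma g^2]$ is where the labels act. Since $\xi^2=\zeta^2+\tilde O(\rho^2)$, substitution gives

$$
\mathbb E^j\Delta(\xi yz)=-\frac\gamma4\big(\Lambda\,\xi yz+\gamma\lambda_1\lambda_2\zeta^2\big)+\tilde O(\gamma^2\rho^4).
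$$

Each group is drawn with probability $p/M$, so

$$
\mathbb E_t\Delta Y=-\theta\big(Y_t+Y_*+\tilde O(\gamma\rho^3)\big),\qquad
\theta=\frac{p\gamma\Lambda}{4M}\asymp\frac{\log^2T}T .
$$

Also $|\Delta Y|=\tilde O(\gamma\rho/M)=\tilde O(1/T)$.

Solve this recurrence for $Y_t+Y_*$ from time $\lceil T/4\rceil$. For $t\ge T/2$, the initial term is $e^{-\Omega(\log^2T)}$, and the drift errors total $\tilde O(\gamma\rho^3)$. By Freedman's inequality and a union bound over $t$, the discounted martingale sums are $\tilde O(T^{-1/2})$. This is $\tilde O(\gamma\rho^3)$ by (7). ∎

**Proof of Theorem 1** Let $\Psi_t$ be the average of $\sigma\varphi(f_t)$ over the cloud, and write $\tilde v_t(\sigma)=b'_t+\sigma b_t$. For $t\in I_T$, expand $\varphi$ to second order around $c_j$. The displacement $\delta=b'_t+\sigma b_t+sy_j+\sigma sz_j$ is $\tilde O(\sqrt\gamma)$ and satisfies

$$
\mathbb E^j[\sigma\delta]=b_t,\qquad\mathbb E^j[\sigma\delta^2]=2b'_tb_t+2y_jz_j .
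$$

Consequently, with $\omega_t=\overline{\varphi'(c)}$,

$$
\Psi_t=\omega_tb_t+\overline{\varphi''(c)}\,b'_tb_t+\overline{\varphi''(c)yz}+\tilde O(\gamma^{3/2}).
$$

By (3), the centering, (11) and Lemma 9,

$$
\overline{\varphi''(c)}=2\,\overline{\varphi(c)^3}=\overline{\zeta^3}/32+\tilde O(\rho^{11/4})=\tilde O(\rho^{11/4}),
\qquad \varphi''(c_j)=-\xi_j/8+\tilde O(\rho^2).
$$

Lemma 10 therefore gives, uniformly on $I_T$,

$$
\Psi_t=\omega_tb_t+Y_*/8+\tilde O(\gamma\rho^{11/4})=\omega_tb_t+(1+o(1))\,Y_*/8. \tag{15}
$$

Next we transfer this bias to the anchors. Fix an anchor $x$ and consider the core function

$$
\chi=\frac{h\,\mathbf 1_{\{x\}}}{D(x)}-\frac{h\,\mathbf 1_{\rm cloud}}p .
$$

It satisfies $\mathbb E_Dh\chi=0$, so by (9) it is represented by a vector $U$ of bounded norm. The process $\langle U,V_t\rangle$ is bounded on $I_T$. Its increments $\gamma g_t\chi(x_t)$ have conditional mean $-\gamma\big(h(x)\varphi(f_t(x))-\Psi_t\big)$. Freedman's inequality shows that, with probability $1-o(1)$, for all anchors and all $t\in I_T$,

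$$
\sum_{i=\lceil T/2\rceil}^t\big(h(x)\varphi(f_i(x))-\Psi_i\big)=O(1/\gamma)+\tilde O(\sqrt T)=o(TY_*). \tag{16}
$$

The last equality uses (7), and this is where $\beta>1/2$ is essential.

Let $S_t(x)$, $S_t$ and $N_t$ be the sums of $h(x)f_i(x)$, $b_i$ and $1$ over the range in (16). Put $S^*=\max_{t\in I_T}|S_t|$. We have $\omega_t=\frac14+o(1)$. By (10) and (12), its total variation is $O(T\gamma\lambda_0/M)=o(1)$. Summation by parts thus gives

$$
\sum_{i=\lceil T/2\rceil}^t\omega_ib_i=S_t/4+o(S^*).
$$

On anchors, $\varphi(f_i)=f_i/4+\tilde O(\gamma^{3/2})$. Equations (15) and (16) now become

$$
S_t(x)=S_t+N_tY_*/2+o(S^*+TY_*). \tag{17}
$$

The constraint $\mathbb E_Dh\tilde v_i=0$ says that the average of $S_t(x)$ over the anchors is $-pS_t/(1-p)$. Averaging (17) therefore gives

$$
S_t=-(1-p)N_tY_*/2+o(S^*+TY_*).
$$

In particular $S^*=O(TY_*)$. Substituting into (17) at $t=T$ yields

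$$
h(x)F(x)=\big(p/2+o(1)\big)Y_*\qquad\text{at every anchor }x .
$$

Since $Y_*\gg1/T$ and the support has at most $T$ points, Lemma 6 transfers strict positivity to the network. Its risk is at most $p+\varepsilon/4+o(1)\le\varepsilon$. Replacing $(h,a_0)$ by $(-h,-a_0)$ negates every score, so the same bound holds for $-h$. ∎

## Appendix C. Proof of the risk bound

In this appendix $Q$ denotes $e^{C\sqrt{\log T}}$, with an absolute constant $C$ that may grow from line to line. Fix $W_0\in\mathcal G$. For $v\in\mathbb R^m$ write $v(x)=\langle v,\psi(x)\rangle$, and let $\|v\|_D$ be the $L^2(D)$ norm of this function. Put

$$
\mu=\mathbb E_Dh(x)\psi(x),\qquad\omega=\frac B{\sqrt T}+\sqrt{BT}\,\|\mu\| .
$$

The hidden rows are identically distributed, so $\mathbb E_{W_0}\|\mu\|^2=A_D(h)^2$. It therefore suffices to bound the conditional risk below by $1/4-Q\omega$. Note that $\omega\ge\sqrt\gamma\ge T^{-1/2}$. We may assume that $T$ is large and that $\omega$ is smaller than the reciprocal of any of the finitely many factors $Q$ below, since otherwise the claim is trivial.

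**The label-free recurrence.** Write $u_0=z_0+\delta_0$, where $z_0\sim N(0,(1-\gamma)I)$ and $\delta_0\sim N(0,\gamma I)$ are independent. Define

$$
z_{t+1}=z_t-\gamma\,\mathbb E_D[\varphi(z_t(x))\psi(x)],\qquad
H_t=\mathbb E_D[\varphi'(z_t(x))\psi(x)\psi(x)^\top],\qquad\delta_t=u_t-z_t .
$$

Each $z_t(x)$ is an odd $1$-Lipschitz function of $z_0$. Gaussian concentration, a union bound and Markov's inequality show that, with probability $1-O(1/T)$, the set

$$
\mathcal N=\Big\{x:\max_{t\le T}|z_t(x)|>5\sqrt{\log T}\Big\}
$$

has $D(\mathcal N)\le T^{-10}$. Fix such a $z_0$. Let $\xi_t$ be $g(h(x_t),z_t(x_t))\psi(x_t)$ minus its mean. These vectors are independent.

**Lemma 11 (Curvature and variance)** *For every $v\in\mathbb R^m$ and $t<T$,*

$$
\|v\|_D^2\le Q\,v^\top H_tv+T^{-10}\|v\|^2,\qquad
\|v\|_D^2\le Q\operatorname{Var}\langle v,\xi_t\rangle+Q\big(\|\mu\|^2+T^{-10}\big)\|v\|^2 .
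$$

**Proof** Off $\mathcal N$ we have $\varphi'(z_t(x))\ge1/Q$, which proves the first bound.

For the second, let $U(x)=g(h(x),z_t(x))v(x)$, with mean $\bar U$ and standard deviation $\varsigma$ under $D$. Then $h(x)v(x)=w(x)U(x)$, where $w=1+e^{hz_t}$ lies in $[1,Q]$ off $\mathcal N$. Since $\mathbb E_Dhv=\langle\mu,v\rangle$,

$$
\tfrac12|\bar U|\le|\bar U|\,\mathbb E_D[w\mathbf 1_{\mathcal N^c}]\le\big(\|\mu\|+T^{-10}\big)\|v\|+Q\varsigma .
$$

Combine this with $\|v\|_D^2\le Q(\varsigma^2+\bar U^2)+T^{-10}\|v\|^2$. ∎

**The expansion.** Subtracting the two recurrences gives

$$
\delta_{t+1}=(I-\gamma H_t)\delta_t+\gamma\big(\xi_t+\xi'_t+r_t+\mu/2\big).
$$

Here $\xi'_t$ is $\big(\varphi(z_t(x_t))-\varphi(u_t(x_t))\big)\psi(x_t)$ minus its conditional mean, and $r_t$ is the Taylor remainder of the mean update. By (3),

$$
|\langle v,r_t\rangle|\le\|v\|_D\,\|\delta_t\|_{L^4(D)}^2 .
$$

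Given a test point $x$ and weights $\theta_0,\dots,\theta_T$, set

$$
\ell_T=\theta_T\psi(x),\qquad \ell_t=(I-\gamma H_t)\ell_{t+1}+\theta_t\psi(x).
$$

These vectors are deterministic given $z_0$, and

$$
\sum_t\theta_t\delta_t(x)=\langle\ell_0,\delta_0\rangle+\gamma\sum_{t<T}\big\langle\ell_{t+1},\,\xi_t+\xi'_t+r_t+\mu/2\big\rangle. \tag{18}
$$

**Lemma 12 (Size of the deviation)** *Let $J=\lceil\log T\rceil$. With probability $1-O(1/T)$, $\|\delta_t\|_{L^J(D)}\le Q\sqrt\gamma$ for all $t\le T$.*

**Proof** In (18), give weight one to a single time $t$ and zero to the others. For $i<t$,

$$
\|\ell_i\|^2\le\|\ell_{i+1}\|^2-\gamma\,\ell_{i+1}^\top H_i\ell_{i+1}.
$$

Thus $\|\ell_i\|\le1$, and Lemma 11 gives $\gamma\sum_i\|\ell_{i+1}\|_D^2\le Q$.

Let $\mathcal M_t(x)$ collect the terms in $\delta_0$, $\xi$ and $\xi'$. It is a Gaussian of variance at most $\gamma$ plus a martingale with increments at most $2\gamma$ and predictable variance at most $Q\gamma$. By Freedman's inequality, its $J$-th absolute moment is at most $(Q\sqrt\gamma)^J$. Average over $x\sim D$ and apply Markov's inequality. For a suitable factor $Q_1$ of the same form, with probability $1-O(1/T)$ we have $\|\mathcal M_t\|_{L^J(D)}\le Q_1\sqrt\gamma$ for all $t$.

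The label term is at most $B\|\mu\|\le\omega\sqrt\gamma$. Applying Cauchy–Schwarz to the remainder gives

$$
\|\delta_t\|_{L^J(D)}\le2Q_1\sqrt\gamma+Q\sqrt{\gamma T}\,\max_{i<t}\|\delta_i\|_{L^J(D)}^2 .
$$

Since $\gamma\sqrt T\le\omega$ is small, induction yields $\|\delta_t\|_{L^J(D)}\le3Q_1\sqrt\gamma$. ∎

Now fix $x$, take the tail weights $\theta_t=\mathbf 1\{t\in I_T\}/N$, and define

$$
s^2=\gamma\|\ell_0\|^2+\gamma^2\sum_{t<T}\|\ell_{t+1}\|_D^2,\qquad P=\max_t\|\ell_t\| .
$$

**Lemma 13 (The noise scale)** *We have $s\ge1/(2\sqrt T)$ and $P\le3s/\sqrt\gamma$.*

**Proof** Summing the recurrence for $\ell_t$ gives $\psi(x)=\ell_0+\gamma\sum_tH_t\ell_{t+1}$. Also $\gamma\sum_t\|\ell_{t+1}\|_D\le\sqrt T\,s$. Hence, for every $v$,

$$
|v(x)|\le\|v\|\,s/\sqrt\gamma+\|v\|_D\sqrt T\,s/4. \tag{19}
$$

Take $v=\psi(x)$. Since $\|\psi(x)\|^2\ge7/16$ and $1/\gamma\le T$, the first claim follows.

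Next,

$$
\|\ell_{t+1}\|^2-\|\ell_t\|^2\le2\langle\ell_{t+1},\ell_{t+1}-\ell_t\rangle\le\frac\gamma2\|\ell_{t+1}\|_D^2+2\theta_t|\ell_{t+1}(x)| .
$$

Sum over $t$, apply (19) to $v=\ell_{t+1}$, and use $\sum_t\theta_t=1$ and $\theta_t\le2/T$. The result is $P^2\le2s^2/\gamma+2Ps/\sqrt\gamma$, which gives the second claim. ∎

**Proof of Theorem 2** Let

$$
Z=\frac1N\sum_{t\in I_T}z_t(x),\qquad
L=\langle\ell_0,\delta_0\rangle+\gamma\sum_{t<T}\langle\ell_{t+1},\xi_t\rangle .
$$

Lemmas 11 and 13 give

$$
s^2\le Q\operatorname{Var}L+QB\big(\|\mu\|^2+T^{-10}\big)s^2 .
$$

Since $B\|\mu\|^2\le\omega^2/T$, it follows that $\operatorname{Var}L\ge s^2/Q$. The variable $L$ is a centered Gaussian plus independent centered terms bounded by $2\gamma P\le6\sqrt\gamma\,s$. The Berry–Esseen theorem therefore gives

$$
\Pr\big(h(x)L<-ys\big)\ge\tfrac12-Q\big(y+\sqrt\gamma\big)\qquad(y\ge0). \tag{20}
$$

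Outside an event of probability $O(1/T)$, each other contribution to $F(x)-Z$ is at most $Q\omega s$.

- The label term in (18) is at most $BP\|\mu\|/2\le2s\sqrt{BT}\,\|\mu\|$.
- By Lemma 12, the remainder term is at most $Q\gamma\sqrt T\,s$.
- By Lemma 12, $|\delta_t|\le Q\sqrt\gamma$ outside a set of $D$-mass $T^{-10}$. The martingale formed by the $\xi'_t$ thus has predictable variance at most $Q\gamma s^2+\gamma^2T^{-9}P^2\le Q\gamma s^2$. Its increments are at most $6\sqrt\gamma\,s$, so Freedman's inequality bounds it by $Q\sqrt\gamma\,s$.
- If $\|a_0\|\le2$, Lemma 5 bounds the difference between the network and (4) by $24B^2/T^2$. This is $O(\omega s)$ by Lemma 13.

Since $Z$ is odd in $z_0$, the event $h(x)Z\le0$ has probability at least $1/2$. On that event, apply (20) with $y=Q\omega$. Subtract the probabilities of the excluded values of $z_0$ and of $\{\|a_0\|>2\}$, both $O(1/T)$. This gives

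$$
\Pr\big(h(x)F(x)<0\mid W_0\big)\ge\tfrac14-Q\omega .
$$

Averaging over $x$ and $W_0$ completes the proof. ∎

## Appendix D. Proofs of the small-correlation theorem and the corollary

**Proof of Theorem 3** Constants in this proof depend only on $\varepsilon$.

*The pair.* Consider the four vectors in $X_3$ whose coordinates have product one. Their only linear relation, up to scaling, is that they sum to zero. Tensor them with each of $k/4+1$ distinct rows of a Hadamard matrix. This gives pairwise nonparallel sign vectors $y_1,\dots,y_{k+4}$, listed in consecutive groups of four.

Set $q_{k+1}=\dots=q_{k+4}=q_0$ and $x_i=(q_i,y_i^{(R)})\in X_n$, where $R$ is at least a large constant. Label $\pm x_i$ by $\pm1$, and call the points with $i\le k$ anchors. For small $\alpha\ge0$, let $D_\alpha$ spread mass $1-p+\alpha$ evenly over the anchors and mass $p-\alpha$ evenly over the other eight points. We use $D=D_\alpha$ with $\alpha>0$. By (6), $\mathbb E_Dh(x)x=(-\alpha(1+2/k)q_0,0)$, so

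$$
A_D(h)=\frac{\|\mathbb E_Dh(x)x\|}{2\sqrt n}\le\alpha\sqrt{k/n}. \tag{21}
$$

*The spectrum.* By Lemma 8, the null space of $K$ on the support is spanned by $hD_0$. On even functions, $K$ tends to a positive definite matrix as $R\to\infty$. On odd functions it acts as

$$
\tfrac12\big[(k/n)G^q+(1-k/n)G^y\big],
$$

where $G^q$ and $G^y$ are the normalized Gram matrices of the $q_i$ and the $y_i$. This matrix dominates $\frac k{2n}(G^q+G^y)$ and has the same null space.

Let $\mathcal Kf=\mathbb E_{x\sim D}K(x,\cdot)f(x)$, an operator on $L^2(D)$. We have shown that its nonzero eigenvalues are at least $c/n$. Its range is the orthogonal complement of $hw$, where $w=D_0/D=1+O(\alpha)$. The orthogonal projection $\Pi$ onto the range satisfies $\Pi h=h(1-w/\mathbb E_Dw^2)$. Since $\mathbb E_Dw^2\ge1$,

$$
\|\Pi h\|_D=O(\alpha),\qquad h\,\Pi h\ge\alpha/2\ \text{ on the anchors}. \tag{22}
$$

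*The size of the scores.* Put $\varsigma=\alpha^2+\gamma\log T$. Assume that $n\le B$ and that $n\varsigma$ is sufficiently small. Realize the kernel process with features spanning $\mathbb R^{2k+7}$ and coefficients $u_t$, so that $\|f_t\|_D^2\ge c\|u_t\|^2/n$. Choose a constant $R_0$ with $\Pr(\|u_0\|>R_0)\le\varepsilon/8$. Assume $\|u_0\|\le R_0$, and stop when $\|u_t\|>R_0+1$. Before stopping, (22) gives

$$
\langle u_t,\mathbb E_t\Delta u\rangle=\gamma\,\mathbb E_D\big[(\Pi h/2-\varphi(f_t))f_t\big]\le-c\gamma\|f_t\|_D^2+C\gamma\alpha^2. \tag{23}
$$

Apply Lemma 7 with $\theta\asymp\gamma/n$, $\nu\asymp n\gamma$ and $\nu'\asymp n\alpha^2$. With probability at least $1-T^{-5}$, the process does not stop by time $T$, and at $t_1=\lceil T/4\rceil$ we have $\|u_{t_1}\|^2\le C(e^{-cB/n}+n\varsigma)$.

By (23), before stopping,

$$
\mathbb E_t\Delta\|u\|^2\le-c\gamma\|f_t\|_D^2+C\gamma\varsigma .
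$$

Sum this from $t_1$ along the stopped process and use Markov's inequality. Outside a further event of probability $\varepsilon/8$,

$$
\frac1T\sum_{t_1\le t<T}\|f_t\|_D^2\le C\big(e^{-cB/n}+\varsigma\big). \tag{24}
$$

*The tail score.* With $P=I-\gamma\mathcal K/4$, the recurrence reads

$$
f_{t+1}=Pf_t+\gamma\mathcal K\big(h/2+r_t+\xi_t\big).
$$

Here $r_t=f_t/4-\varphi(f_t)$, and $\xi_t$ is $g_t\mathbf 1_{\{x_t\}}/D(x_t)$ minus its conditional mean. All masses are bounded below, so $\|r_t\|_D\le C\|f_t\|_D^2$ and $\|\xi_t\|_D\le C$. Solving from time $t_1$ gives

$$
F=\frac1N\sum_{t\in I_T}P^{t-t_1}f_{t_1}+\sum_{t_1\le i<T}\Gamma_i\big(h/2+r_i+\xi_i\big),\qquad
\Gamma_i=\frac1N\sum_{t\in I_T,\ t>i}\gamma\mathcal KP^{t-i-1}.
$$

Summing geometric series shows that $\|\Gamma_i\|_{\rm op}\le4/N$ and $\sum_i\Gamma_i=4\Pi+O(e^{-cB/n})$. The initial term is $O(e^{-cB/n})$, because $f_{t_1}$ lies in the range of $\mathcal K$. The martingale term has mean square $O(1/T)$. Combine these bounds with (24) and Lemma 6. For large $T$, with probability at least $1-\varepsilon/2$, the tail score of the network satisfies

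$$
\max_{x\in\operatorname{supp}D}|F(x)-2\Pi h(x)|\le C\big(e^{-cB/n}+\alpha^2+\gamma\log T+T^{-1/2}\big). \tag{25}
$$

If the right side is below $\alpha$, then by (22) every anchor is classified correctly. The risk is then at most $p+\varepsilon/2\le\varepsilon$.

*The parameters.* For part 1, choose $n\asymp B/\log T$ with $e^{-cB/n}\le T^{-1/2}$, and let $\alpha$ be a large constant times $T^{-1/2}$. Since $\beta<1/2$, we have $n\varsigma\to0$ and $\gamma\log T=o(\alpha)$.

For part 2, fix $n$ as a large constant and take $\alpha=e^{-c'B}$ with $0<c'<\min\{c/n,1/2\}$. For $T\ge e^B$, every term on the right of (25) is $o(\alpha)$ as $B\to\infty$, and $n\varsigma\to0$.

In both cases (21) gives the stated correlation. ∎

**Proof of Corollary 4** For $\beta>1/2$, apply Theorem 1. For $\beta<1/2$, part 1 of Theorem 3 gives the upper bound. In this range $e^{C\sqrt{\log T}}B/\sqrt T\to0$. By Theorem 2, every pair with $\mathcal E(h,D)\le\varepsilon$ therefore satisfies

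$$
A_D(h)\ge\big(\tfrac14-\varepsilon-o(1)\big)\,e^{-C\sqrt{\log T}}\,(BT)^{-1/2}=T^{-(1+\beta)/2-o(1)}. \qquad ∎
$$
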